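\documentclass[11pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\E{{\rm E}}
\def\P{{\rm P}}
\def\R{\mathbb{R}}
\def\ep{\varepsilon}
\def\Gh{\widehat{G}}
\def\Lh{\widehat{L}}

\title{\bf The Minimal Penalty for Order Selection in Grouped Heterogeneous Mixtures of Normal or Poisson Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The grouped heterogeneous mixture model describes $m$ clusters of size $n$ by $L$ common latent distributions and $G$ vectors of mixing proportions. Sugasawa (2021) states that a BIC-type criterion recovers the true pair $(G^0,L^0)$ whenever $m$ grows at most polynomially in $n$. We show that this is false, and determine how much of it can be retained. We treat normal regression components with a bound on their variances and Poisson regression components with a bound on their number, under standard regularity conditions. The likelihood ratio of an over-specified model is shown to be, to first order, $m$ times a Gaussian quantization constant. Consequently, the criterion is consistent when the largest group has fewer than $(\pi/2-\ep)(L^0-1)\log(mn)$ clusters, and overestimates $G$ when it has more than $(\pi/2+\ep)(L^0-1)\log(mn)$. The failure extends to $L$. If even one surplus group and one surplus component are allowed, $L$ is overestimated when $\log^2(mn)\ll m\ll n$, and the order $\log^2(mn)$ is sharp. Replacing $\log(mn)$ by $m$ in the penalty restores consistency with no condition on the relative growth of $m$ and $n$.
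\end{abstract}

\noindent{\bf Key words}: Finite mixture; Information criterion; $k$-means; Minimal penalty; Optimal quantization

\section{Introduction}
A convenient way to model clustered data is to let all clusters share a few latent distributions and differ only in their mixing proportions. In the grouped heterogeneous mixture (GHM) model of Sugasawa (2021), the clusters fall into $G$ unknown groups, each with its own proportions over $L$ latent distributions. The groups and the latent distributions are both meant to be interpreted, so the choice of $(G,L)$ matters. Theorem 2 of that paper states that a criterion charging $\log N$ per parameter, with $N$ the total sample size, is consistent when the number of clusters $m$ diverges at most polynomially in the cluster sizes. (We refer to the arXiv text throughout.)

For ordinary mixtures, consistency of BIC goes back to Keribin (2000). The GHM likelihood, however, is also maximized over $m$ memberships, as in $k$-means, and such a maximization can fit noise. Splitting a normal sample in two explains the fraction $2/\pi$ of its variance (Hartigan, 1978; see also Bock, 1985). For grouped panel models, Bonhomme and Manresa (2015) examine such a split in a Gaussian example and warn that BIC may overestimate the number of groups. Liu et al.\ (2020) obtain consistency with heavier penalties. Nishi (2025, Proposition 1) states for linear panels that any diverging penalty prevents overestimation, but observes overestimation by BIC in simulations. To our knowledge, the exact penalty needed has not been identified. These panel models also have no counterpart of $L$.

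In this paper, we find the leading term of the GHM likelihood ratio when $G$ and $L$ may both be too large. We consider equal cluster sizes, a fixed finite set of candidate models, and normal or Poisson regression components under the restrictions stated in Section 3. There are three consequences.

First, the smallest penalty per parameter that gives consistency is asymptotically $2m^*/\{\pi(L^0-1)\}$, where $m^*$ is the number of clusters in the largest group. Thus the published statement holds only for $m$ of at most logarithmic order.

Second, surplus groups create surplus latent distributions. An extra component gives the memberships one more dimension of noise to fit. With many surplus groups this gains a term of order $m$. With a single surplus group and $m=o(n)$, it still gains a term of order $\sqrt m$.

Third, when $m/\log N\to\infty$, the selected model has squared error at least of order $1/n$ instead of $1/N$. A spatial penalty of fixed strength on a graph of bounded degree does not prevent the overestimation of $G$.

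Section 2 describes the model and the quantization constants. Section 3 states the results, Section 4 applies them to a simulation design of Sugasawa (2021), and Section 5 discusses what remains open. Proofs are in the Appendix.

\section{Grouped Heterogeneous Mixtures and Gaussian Quantization}

\subsection{The model}
We observe independent pairs $z_{ij}=(x_{ij},y_{ij})$ for $i\le m$ and $j\le n$, with $x_{ij}\in\R^p$, and put $N=mn$. Given $x_{ij}=x$, the response has density
$$
\sum_{k=1}^L\pi_{g_ik}\,h(y|x;\phi_k),\qquad g_i\in\{1,\ldots,G\},\quad \phi_k\in\Omega\subset\R^q .
$$
Here $h$ is either the $N(x^t\beta,\sigma^2)$ density, with $\phi=(\beta,\sigma^2)$, or the Poisson mass function with mean $\exp(x^t\beta)$, with $\phi=\beta$. Each vector $\pi_g$ ranges over the closed simplex.

Let $Q(\Theta)$ be the log-likelihood, where $\Theta$ collects the memberships, proportions and component parameters, and let $\widehat\Theta_{G,L}$ be a global maximizer. The true value $\Theta^0$ has $G^0\ge1$ groups and $L^0\ge2$ components. True group $g$ contains $m_g$ clusters and has density $f_g$. We write $m^*=\max_g m_g$.

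\subsection{The criterion}
Fix $G_{\max}\ge G^0$ and $L_{\max}\ge L^0$. For $\lambda=\lambda_{m,n}\ge0$, let $(\Gh,\Lh)$ minimize
\begin{equation}\label{IC}
{\rm IC}(G,L)=-2Q(\widehat\Theta_{G,L})+\lambda\{G(L-1)+m+qL\}
\end{equation}
over $G\le G_{\max}$ and $L\le L_{\max}$. The criterion of Sugasawa (2021) is the case $\lambda=\log N$. The term $\lambda m$ is the same for all candidates, so it does not affect the selection.

\subsection{Quantization constants}
For $Z\sim N(0,I_d)$, define
$$
V(K,d)=\max_{u_1,\ldots,u_K\in\R^d}\E\max_{l\le K}\big(2u_l^tZ-\|u_l\|^2\big)
=d-\min_{u_1,\ldots,u_K}\E\min_{l\le K}\|Z-u_l\|^2 .
$$
This is the variance explained by the best $K$-means partition of Gaussian noise. We use the following standard facts (Graf and Luschgy, 2000). The optimal tuples form a nonempty compact set, and each consists of $K$ distinct points. The value $V(K,d)$ is nondecreasing in $d$, and increases strictly in $K$ from $V(1,d)=0$ to the limit $d$.

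For $d\ge2$, let $K^*(d)$ be the smallest $K$ with $V(K,d)\ge d-1$. We have $V(2,d)=2/\pi$ (Lemma \ref{lem:V}). The centroids of three equal sectors of the plane give $V(3,2)\ge27/(8\pi)>1$. Hence $K^*(2)=3$.

\section{Asymptotic Properties}
We let $m,n\to\infty$, with no relation between them unless one is stated. All results assume conditions (R1)--(R3) of the Appendix. These require bounded covariates, groups of comparable sizes, a compact $\Omega$, and a fixed identifiable true model with interior parameters. They also contain two less usual restrictions:
\begin{itemize}
\item in the normal case, the variances in $\Omega$ are below $4/3$ times the largest true variance;
\item in the Poisson case, $L_{\max}\le(p+1)L^0$.
\end{itemize}
Put $T_{G,L}=2\{Q(\widehat\Theta_{G,L})-Q(\Theta^0)\}$. For $G\ge G^0$ and $L\ge L^0$, define
$$
\Gamma(G,L)=\max\Big\{\sum_{g=1}^{G^0}m_gV(K_g,L-1):\ K_g\ge1,\ \sum_gK_g=G\Big\}.
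$$

\begin{thm}\label{thm:LR}
Assume (R1)--(R3). There is $c>0$ such that every candidate with $G\ge G^0$ and $L\ge L^0$ satisfies
$$
T_{G,L}=\Gamma(G,L)+O_p\big(\sqrt m+mn^{-c}\big).
$$
For every other candidate, $\P(T_{G,L}\le-cN)\to1$.
\end{thm}

The dimension in $\Gamma$ is $L-1$ rather than $L^0-1$. Surplus components contribute nothing to first order when $G=G^0$, since $\Gamma(G^0,L)=0$, but they can do so when $G>G^0$.

Theorem \ref{thm:LR} also locates the error in the original proof, which treats $Q(\widehat\Theta_{G,L^0})-Q(\Theta^0)$ as negligible for $G>G^0$. This difference is of order $m$.

\begin{thm}\label{thm:pen}
Assume (R1)--(R3) and $\lambda=o(N)$.
\begin{itemize}
\item[(i)] If $\liminf\,(L^0-1)\lambda/m^*>2/\pi$, then $\P\{(\Gh,\Lh)=(G^0,L^0)\}\to1$. In particular, this holds for $\lambda=m$.
\item[(ii)] If $\limsup\,(L^0-1)\lambda/m^*<2/\pi$ and $G_{\max}>G^0$, then $\P(\Gh>G^0)\to1$.
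\end{itemize}
\end{thm}

For $\lambda=\log N$, the transition therefore occurs at
\begin{equation}\label{thr}
m^*\sim\frac{\pi}{2}(L^0-1)\log N .
\end{equation}
The next result describes the selection beyond this point.

\begin{thm}\label{thm:L}
Assume (R1)--(R3), $\lambda=\log N$, $m/\log N\to\infty$, $G_{\max}>G^0$ and $L_{\max}>L^0$. Then $\P(\Gh=G_{\max})\to1$, and the following hold.
\begin{itemize}
\item[(i)] If $L^0<L\le L_{\max}$ and $G_{\max}>G^0\{K^*(L-1)-1\}$, then $\P(\Lh\ge L)\to1$.
\item[(ii)] If $m/\log^2N\to\infty$ and $m/n\to0$, then $\P(\Lh>L^0)\to1$.
\item[(iii)] If $m/\log^2N\to0$ and $G_{\max}=G^0+1$, then $\P(\Lh=L^0)\to1$.
\end{itemize}
\end{thm}

By (i), if $G_{\max}$ is large enough relative to $G^0$ and $L_{\max}$, the criterion asymptotically returns $(G_{\max},L_{\max})$. By (ii), a single surplus group already causes overestimation of $L$, although $\Gamma(G^0+1,L)=2m^*/\pi$ does not depend on $L$. The reason is that an extra component lets the spurious split rotate toward the direction in which the noise looks most clustered. Part (iii) shows that the order $\log^2N$ in (ii) cannot be lowered.

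We finally consider estimation after selection, and structured grouping. Let $\widehat f_i$ be the density fitted to cluster $i$ by the selected model. Let $\|\cdot\|_1$ be the $L^1$ norm in $y$, averaged over $x$.

\begin{thm}\label{thm:cons}
Assume (R1)--(R3), $\lambda=\log N$, $m/\log N\to\infty$ and $G_{\max}>G^0$.
\begin{itemize}
\item[(i)] For some $c>0$, $\P\big(m^{-1}\sum_i\|\widehat f_i-f_{g_i^0}\|_1^2\ge c/n\big)\to1$.
\item[(ii)] Let $w_{ii'}\ge0$ be nonrandom symmetric weights with $\max_i\sum_{i'}w_{ii'}\le\Delta$, and let $\Delta$ and $\xi\ge0$ be fixed. If $\widehat\Theta_{G,L}$ in (\ref{IC}) is replaced by a maximizer of
$$Q(\Theta)+\xi\sum_{i<i'}w_{ii'}{\rm I}(g_i=g_{i'}),$$
then still $\P(\Gh>G^0)\to1$.
\end{itemize}
\end{thm}

With the true groups and $L^0$ known, the model is regular and the error in (i) is $O_p(1/N)$. Selection by BIC therefore loses a factor of order $m$.

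\section{Example}
Scenario (II) of the count-response simulation in Sugasawa (2021) has $x=(1,x_1,x_2)$, with $x_1$ uniform on $(-0.2,0.8)$ and $x_2$ Bernoulli. The coefficients are $\beta_1=-\beta_2=(-0.25,0.5,-0.25)$. Two equally likely groups have proportions $(0.1,0.9)$ and $(0.9,0.1)$. The search uses $G_{\max}=10$ and $L_{\max}=4$.

The two latent distributions differ wherever $x^t\beta_1\ne0$. These points span $\R^3$, and at each of them the unequal weights label the components. Thus, conditionally on the memberships, (R1)--(R3) hold for any compact $\Omega$ with $\beta_1,\beta_2$ in its interior. The true model is identifiable, smooth, has nonsingular information and is separated from smaller models, as conditions (C1)--(C5) of that paper require. Nevertheless, for $m=n$, say, Theorem \ref{thm:L}(i) gives
$$
\P(\Gh=10,\ \Lh\ge3)\to1,\qquad\text{although }(G^0,L^0)=(2,2).
$$

For $n=80$ and $m=20,40,60$, the right side of (\ref{thr}) is about $12$, $13$ and $13$, while the groups contain about $10$, $20$ and $30$ clusters. The averages of $\Gh$ reported in that paper rise accordingly: $2.66$, $3.37$ and $4.10$. Its averages for $n=160$ and for normal responses stay closer to $2$. Our results concern the global maximizer, which an EM algorithm need not find, and we have run no simulations.

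\section{Discussion}
In the setting studied here, a penalty for the GHM model must be at least proportional to the number of clusters, and Theorem \ref{thm:pen} gives the exact constant. A logarithmic penalty can produce spurious latent distributions as well as spurious groups.

We have not treated unequal cluster sizes or the boundary case in Theorem \ref{thm:pen}. We do not know whether $m=o(n)$ can be dropped from Theorem \ref{thm:L}(ii). The variance bound in the normal case gives the likelihood ratios four moments. When much larger variances are allowed, the scores are heavy tailed and the constants may change.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\thelem}{A\arabic{lem}}
\begin{center}{\Large\bf Appendix}\end{center}

\section{Proof of Theorem \ref{thm:LR}}
The true proportions $\pi_g^0$ and parameters $\phi_k^0$ do not depend on $(m,n)$. We impose the following conditions.
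\begin{itemize}
\item[(R1)] The $x_{ij}$ have a fixed common law with compact support $\mathcal X$, and their first coordinate is $1$. The true memberships are nonrandom, and $\liminf\min_gm_g/m>0$.
\item[(R2)] $\Omega$ is compact and has every $\phi_k^0$ in its interior. In the normal case, all variances in $\Omega$ lie in $(0,\frac43\sigma_*^2)$, where $\sigma_*^2$ is the largest true variance. In the Poisson case, $L_{\max}\le(p+1)L^0$.
\item[(R3)] $L^0\ge2$, and the $\pi_g^0$ are distinct and have positive entries. The points of $\mathcal X$ at which the true latent distributions are all distinct span $\R^p$. Each $f_g$ has a unique representation with $L^0$ components, up to their order.
\end{itemize}

Write $h_k=h(\cdot\,;\phi_k^0)$, and let $\partial$ denote differentiation in the intercept. Normal or Poisson densities with distinct parameters are linearly independent together with all their derivatives in the linear predictor. By (R3), the $h_k$ and their first derivatives in $\phi$ are therefore linearly independent. So are $h_1,\ldots,h_{L^0},\partial h_1,\partial^2h_1,\ldots$. By (R3) and compactness, there is $\ep_0>0$ such that
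\begin{equation}\label{sep}
\|f_g-f_{g'}\|_1\ge2\ep_0\quad(g\ne g'),\qquad \|f_g-f\|_1\ge\ep_0
\end{equation}
for every mixture $f$ with fewer than $L^0$ components.

Let $I_g$ be the set of clusters in true group $g$, and $P_g$ the law of one of their observations. When $g$ is understood, $\|\cdot\|$ is the norm of $L^2(P_g)$. For $i\in I_g$, let $\mathbb P_i$ be the empirical measure of cluster $i$. For a mixture $f$ and a centered function $u$, put
$$
\Lambda_i(f)=n\mathbb P_i\log\frac{f}{f_g},\quad u_f=\sqrt n\Big(\frac f{f_g}-1\Big),\quad
\nu_i(u)=\sqrt n\,\mathbb P_iu,\quad \ell_i(u)=\nu_i(u)-\frac{\|u\|^2}2 .
$$
Maximizing over the memberships gives
\begin{equation}\label{T}
T_{G,L}=2\max\sum_{i=1}^m\max_{l\le G}\Lambda_i(f^{(l)}),
\end{equation}
where $f^{(1)},\ldots,f^{(G)}$ range over mixtures of the same $L$ components. Below, $C$ and $c$ are positive constants, and ``w.h.p.'' means with probability tending to one.

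Let $\theta$ be the parameter of a mixture $f_\theta$ with $L_{\max}$ components, with the last weight eliminated. The function $F_\theta=f_\theta/f_g-1$ extends holomorphically to a bounded complex neighborhood $W$ of the parameter set. For small $W$, we have
$$
\sup_{\theta\in W}|F_\theta|\le H,\qquad H\ge1,\qquad P_gH^4<\infty .
$$
In the Poisson case, take $H=Ce^{Cy}$. In the normal case, take $H=C\exp\{(\sigma_*^{-2}-\bar\sigma^{-2})y^2/2+C|y|\}$, where $\bar\sigma^2<\frac43\sigma_*^2$ exceeds all variances in $\Omega$. By Cauchy's estimates, each derivative of $F_\theta$ is bounded by $CH$ on the parameter set.

Let $\mathcal S_g=\{F_\theta/\|F_\theta\|:F_\theta\neq0\}$, and put $\zeta_i=\sup_{s\in\mathcal S_g}|\nu_i(s)|$. The first lemma controls this class despite the loss of identifiability. Related bounds appear in Gassiat and van Handel (2014), and the use of analyticity is in the spirit of Watanabe (2009).

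\begin{lem}\label{lem:env}
We have $|F_\theta|\le C\|f_\theta-f_g\|_1H$. Uniformly in $n$,
$$
\E\zeta_i^4\le C,\qquad \E\sup_{s\in\mathcal S_g}|\mathbb P_is^2-P_gs^2|\le Cn^{-1/2}.
$$
For fixed $A$, the last bound also holds with $\min(s_-,A)^2$ in place of $s^2$.
\end{lem}

\begin{proof}
Fix $\theta_0$. Consider the ideal of holomorphic germs at $\theta_0$ generated by the functions $\theta\mapsto P_g(F_\theta1_D)$, with $D$ a Borel set. The ring of germs is Noetherian, so finitely many of these functions, $a_1,\ldots,a_J$, generate the ideal.

We use Cartan's theorem (Gunning and Rossi, 1965, Section II.D). It gives a neighborhood $W'$ of $\theta_0$ and a constant $C$ with the following property. Every bounded holomorphic $F$ on $W$ whose germ is in the ideal equals $\sum_ja_jb_j$ on $W'$, with $b_j$ holomorphic and $\sup_{W'}|b_j|\le C\sup_W|F|$. Moreover, the set of such $F$ is closed under uniform limits.

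For $z$ in the support of $P_g$, the function $\theta\mapsto F_\theta(z)$ is the uniform limit of its averages over shrinking neighborhoods of $z$. Hence
$$F_\theta(z)=\sum_ja_j(\theta)b_j(\theta,z),$$
with $|b_j|+|\nabla_\theta b_j|\le CH(z)$ on a smaller ball.

For $\theta$ in the parameter set, $|a_j(\theta)|\le\|f_\theta-f_g\|_1\le\|F_\theta\|$. This gives the first claim on the ball. It also shows that $F_\theta(z)/\|F_\theta\|$ is $CH(z)$-Lipschitz in the bounded vector $(\theta,a(\theta)/\|F_\theta\|)$.

Finitely many balls cover the parameter set. Thus the classes of functions $s$, $s^2$ and $\min(s_-,A)^2$ have polynomial $L^2(P_g)$ bracketing numbers, with envelopes $CH$, $CH^2$ and $A^2$. The moment bounds follow from van der Vaart and Wellner (1996, Theorems 2.7.11, 2.14.2 and 2.14.5).
\end{proof}

\begin{lem}\label{lem:up}
There are $\kappa>0$ and nonnegative variables $B_i$ and $e_i(R)$, depending only on cluster $i$, with $\E B_i^2\le C$ and $\E e_i(R)\le C_Rn^{-1/2}$, such that all candidate mixtures $f$ satisfy
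$$
\Lambda_i(f)\le B_i-\kappa\|u_f\|^2,\qquad\text{and}\qquad \Lambda_i(f)\le\ell_i(u_f)+e_i(R)\ \text{ if }\|u_f\|\le R.
$$
\end{lem}

\begin{proof}
Write $u_f=ts$, with $s\in\mathcal S_g$ and $0\le t\le C\sqrt n$. As in Gassiat (2002), the inequality $\log(1+v)\le v-v_-^2/2$ gives
$$\Lambda_i(f)\le t\zeta_i-t^2\mathbb P_is_-^2/2.$$
By Lemma \ref{lem:env}, $P_gs_-=P_g|s|/2\ge c$ and $|s|\le CH$. So $P_g\min(s_-,A)^2\ge8\kappa$ for all $s$, for suitable $A,\kappa>0$. By Lemma \ref{lem:env} and the bounded differences inequality, the event $D_i=\{\inf_s\mathbb P_is_-^2<4\kappa\}$ has probability at most $Ce^{-cn}$. The first bound follows with $B_i=\zeta_i^2/(4\kappa)+Cn1_{D_i}$.

For the second bound, use $\log(1+v)\le v-v^2/2+v^3/3$ and take
$$e_i(R)=R^2\sup_s|\mathbb P_is^2-1|+CR^3n^{-1/2}\mathbb P_iH^3. $$
\end{proof}

The next lemma is the main construction. Each surplus component supplies a direction in which different groups can move with either sign. A new component of small weight would allow only one sign, so we split true components instead. For the use of Gauss quadrature in normal mixtures, see Wu and Yang (2020).

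\begin{lem}\label{lem:low}
Let $L^0\le L\le L_{\max}$. There are spaces $E_{g,L}$ of dimension $L-1$, spanned by centered functions bounded by $CH$, with the following property. For each $R$ and all large $n$, there are $L$ components, common to all $g$, and mixtures $f_{g,u}$ of them, such that
$$
\E\sup_{u\in E_{g,L},\,\|u\|\le R}\{\ell_i(u)-\Lambda_i(f_{g,u})\}_+\le C_R\delta_n\qquad(i\in I_g),
$$
where $\delta_n=n^{-1/\max(2,L-L^0)}$. For $L=L^0$ the components are the true ones. Moreover,
$$
E_{g,L^0}=\Big\{\sum_ka_kh_k/f_g:\sum_ka_k=0\Big\},\qquad E_{g,L^0+1}=E_{g,L^0}+\R\,\partial h_1/f_g .
$$
\end{lem}

\begin{proof}
Put $r=L-L^0$. Give component $k$ the total weight $\pi_k=\pi_{gk}^0+n^{-1/2}a_k$, where $\sum_ka_k=0$. If $r=0$, this defines $f_{g,u}$. Otherwise let $A$ be a large constant.

{\it Normal case.} Let $t_j$ and $\omega_j>0$, $0\le j\le r$, be the nodes and weights of Gauss quadrature for $N(0,1)$. This rule is exact up to degree $2r+1$. Define $\eta>0$ by $\eta^r=An^{-1/2}$. Let $h_{1j}$ be $h_1$ with its intercept increased by $\eta t_j$ and its variance decreased by $\eta^2$.

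By the heat equation, the Taylor series of $h_{1j}$ in $\eta$ is $\sum_l\eta^l{\rm He}_l(t_j)\partial^lh_1/l!$, where ${\rm He}_l$ are the monic Hermite polynomials. Orthogonality gives
$$
\sum_j\omega_j{\rm He}_l(t_j)h_{1j}=\eta^l\partial^lh_1+O(\eta^{2r+2-l}Hf_g),\qquad0\le l\le r.
$$
Replace $h_1$ by the components $h_{1j}$, with weights
$$\omega_j\Big\{\pi_1+n^{-1/2}\sum_{l=1}^rb_l\eta^{-l}{\rm He}_l(t_j)\Big\}.$$
These weights sum to $\pi_1$. The resulting mixture $f$ satisfies
$$
u_f=u+O(\eta^2H),\qquad u=\Big(\sum_ka_kh_k+\sum_{l=1}^rb_l\partial^lh_1\Big)\Big/f_g .
$$

{\it Poisson case.} Write $r=\sum_kr_k$ with $0\le r_k\le p$ and $r_1\ge1$. Let $t_{k1},\ldots,t_{kr_k}$ be the first $r_k$ coordinate vectors, and let $t_{k0}$ be minus their sum. Replace $h_k$ by the components with parameters $\beta_k^0+An^{-1/2}t_{kj}$ and weights $\pi_k/(r_k+1)+b_{kj}/A$, where $\sum_jb_{kj}=0$. Taylor's formula gives
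$$
u_f=u+O(n^{-1/2}H),\qquad u=\sum_k\Big(a_kh_k+\sum_jb_{kj}t_{kj}^t\nabla_\beta h_k\Big)\Big/f_g .
$$

{\it Both cases.} By linear independence, $(a,b)\mapsto u$ is a bijection onto a space of dimension $L-1$, which we take as $E_{g,L}$. Set $f_{g,u}=f$.

For $\|u\|\le R$ and large $A$ and $n$, every weight is at least half its value at $a=b=0$. The component parameters converge to true ones, so they lie in $\Omega$. It follows that $f_g/f\le Ce^{Cy}$ in the Poisson case. In the normal case, $f_g/f\le Ce^{\ep y^2}$ for any fixed $\ep>0$ and large $n$. Hence $\sup_uf_g/f_{g,u}$ is bounded in $L^4(P_g)$.

Since $\log(1+v)\ge v-v^2/2-|v|^3/(1+v)$,
$$
\Lambda_i(f)\ge\nu_i(u_f)-\tfrac12\mathbb P_iu_f^2-n^{-1/2}\mathbb P_i\big(|u_f|^3f_g/f\big).
$$
By H\"older's inequality, the last term has expected supremum $O(n^{-1/2})$. The difference $u_f-u$ is affine in $(a,b)$, with centered coefficients bounded by $C\delta_nH$. Therefore $|\nu_i(u_f-u)|$ and $|\mathbb P_iu_f^2-\|u\|^2|$ have expected suprema $O(\delta_n)$.
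\end{proof}

Let $Z(\cdot)$ be the isonormal Gaussian process on $L^2(P_g)$, and put
$$\Psi(u_1,\ldots,u_K)=\E\max_l\{2Z(u_l)-\|u_l\|^2\}.$$

\begin{lem}\label{lem:unif}
Fix $K$ and $R$. Uniformly over $u_1,\ldots,u_K\in\{ts:0\le t\le R,\ s\in\mathcal S_g\}$,
$$
2\sum_{i\in I_g}\max_l\ell_i(u_l)=m_g\Psi(u_1,\ldots,u_K)+O_p(\sqrt m+mn^{-1/6}).
$$
The same holds for any fixed tuple in $E_{g,L}$. If the $u_l$ lie in an affine space of dimension $d$, then $\Psi\le V(K,d)$.
\end{lem}

\begin{proof}
Convolve the maximum function with a Gaussian kernel of width $\eta$ and apply Lindeberg's replacement argument. Since $|u_l|\le CH$,
$$|2\E\max_l\ell_i(u_l)-\Psi|\le C\eta+C\eta^{-2}n^{-1/2}.$$
Take $\eta=n^{-1/6}$. For a fixed tuple, the summands have bounded variance, which gives the expansion.

For uniformity, symmetrize over clusters with independent signs $\epsilon_i$. Apply $2\max(a,b)=a+b+|a-b|$ and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) repeatedly, and then desymmetrize. The expected supremum of the centered sum is at most
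$$
C\,\E\sup_u\Big|\sum_{i\in I_g}\epsilon_i\ell_i(u)\Big|\le C\sqrt m+C\,\E\sup_{s\in\mathcal S_g}\Big|\sum_{i\in I_g}\nu_i(s)\Big|\le C\sqrt m .
$$
The last step is Lemma \ref{lem:env} with sample size $m_gn$.

For the final claim, write $u_l=v+u_l'$, where the $u'_l$ lie in a linear space of dimension $d$ orthogonal to $v$. Then $\Psi(u)=\Psi(u')-\|v\|^2\le V(K,d)$.
\end{proof}

We now prove the theorem. By Chebyshev's inequality, $\sum_iB_i\le Cm$ w.h.p. Let $f^{(l)}$ be the maximizers in (\ref{T}), and put $u_{gl}=\sqrt n(f^{(l)}/f_g-1)$. Lemma \ref{lem:up} gives, w.h.p.,
\begin{equation}\label{crude}
T_{G,L}/2\le Cm-\kappa\sum_gm_g\min_l\|u_{gl}\|^2 .
\end{equation}
If $G<G^0$ or $L<L^0$, then by (\ref{sep}) some $g$ has $\min_l\|u_{gl}\|\ge\ep_0\sqrt n$. This proves the last claim. From now on, $G\ge G^0$ and $L\ge L^0$.

\medskip\noindent{\it Lower bound.}
Choose $(K_g)$ attaining $\Gamma(G,L)$, and an optimal $K_g$-tuple in each Euclidean space $E_{g,L}$. Insert the corresponding $G$ mixtures of Lemma \ref{lem:low} in (\ref{T}). By Lemma \ref{lem:unif},
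\begin{equation}\label{low}
T_{G,L}\ge\Gamma(G,L)-O_p(\sqrt m+mn^{-1/6}+m\delta_n).
\end{equation}

\noindent{\it Upper bound.}
Since $T_{G,L}\ge0$, (\ref{crude}) gives a constant $R_0$ such that w.h.p.\ $\min_l\|u_{gl}\|\le R_0$ for all $g$. For $R\ge R_0$, let $J_g=\{l:\|u_{gl}\|\le R\}$. These sets are nonempty w.h.p., and by (\ref{sep}) they are disjoint for large $n$.

For $i\in I_g$, we have $\max_{l\in J_g}\ell_i(u_{gl})\ge-R_0\zeta_i-R_0^2/2$. Put $B_i'=B_i+R_0\zeta_i+R_0^2/2$. If $\|u_{gl}\|\ge\rho$ whenever $l\notin J_g$, Lemma \ref{lem:up} yields
\begin{equation}\label{split}
\max_{l\le G}\Lambda_i(f^{(l)})\le\max_{l\in J_g}\ell_i(u_{gl})+e_i(R)+(B_i'-\kappa\rho^2)_+ .
\end{equation}
The last term has bounded variance. Its mean is at most $C_1/\rho^2$, with $C_1$ independent of $R$.

The $f^{(l)}$ are mixtures of the same $L$ components. So for each $g$, the $u_{gl}$ lie in an affine space of dimension $L-1$. Taking $\rho=R$ and using Lemma \ref{lem:unif},
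$$
T_{G,L}\le\sum_gm_gV(|J_g|,L-1)+2C_1m/R^2+o_p(m).
$$
If $\sum_g|J_g|<G$, the sum on the right is at most $\Gamma(G,L)-c_1m$, with $c_1>0$ independent of $R$. This follows from (R1) and the strict monotonicity of $V$ in $K$. Fix $R$ with $2C_1/R^2<c_1$. Comparison with (\ref{low}) shows that $\sum_g|J_g|=G$ w.h.p.

On this event, every $l\notin J_g$ belongs to some other $J_{g'}$. Hence (\ref{split}) holds with $\rho=\ep_0\sqrt n$, and
\begin{equation}\label{fine}
T_{G,L}\le2\sum_g\sum_{i\in I_g}\max_{l\in J_g}\ell_i(u_{gl})+O_p(mn^{-1/2}).
\end{equation}
By Lemma \ref{lem:unif}, this is at most $\Gamma(G,L)+O_p(\sqrt m+mn^{-1/6})$. \qed

\section{Proof of Theorem \ref{thm:pen}}
\begin{lem}\label{lem:V}
For all $d\ge1$, $V(K,d)\le2(K-1)/\pi$, with equality for $K=2$.
\end{lem}

\begin{proof}
Let $D_l$ be the Voronoi cells of an optimal tuple, with probabilities $p_l$, and put $a_l=\E(Z1_{D_l})$. Then $V(K,d)\le\sum_l\|a_l\|^2/p_l$.

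Among sets of given probability, a half-space has the largest first moment in a given direction. So $\|a_l\|^2\le e^{-t^2}/(2\pi)$, where $\P(Z_1>t)=p_l$. The square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2|t|$, and comparing their Gaussian measures gives $(1-2p_l)^2\le1-e^{-t^2}$. Hence $\|a_l\|^2/p_l\le2(1-p_l)/\pi$. Summing over $l$ proves the bound. For $K=2$, the points $\pm\sqrt{2/\pi}$ on an axis attain it.
\end{proof}

Since $\lambda=o(N)$, Theorem \ref{thm:LR} excludes all under-specified models w.h.p. Let $G\ge G^0$ and $L\ge L^0$. Lemma \ref{lem:V} gives $\Gamma(G,L)\le2m^*(G-G^0)/\pi$, so
$$
{\rm IC}(G,L)-{\rm IC}(G^0,L^0)\ge(G-G^0)\Big\{\lambda(L^0-1)-\frac{2m^*}\pi\Big\}+\lambda(L-L^0)-o_p(m).
$$
Under (i), both $\lambda$ and the expression in braces are eventually at least $cm$. This proves (i).

For (ii), use $\Gamma(G^0+1,L^0)=2m^*/\pi$ and $\Gamma(G^0,L)=0$. For every $L\ge L^0$,
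$$
{\rm IC}(G^0+1,L^0)-{\rm IC}(G^0,L)\le\lambda(L^0-1)-2m^*/\pi+o_p(m),
$$
which is negative w.h.p. \qed

\section{Proof of Theorem \ref{thm:L}}
Under-specified models are excluded as before. Differences of penalties are $O(\log N)=o(m)$, whereas $\Gamma(G+1,L)-\Gamma(G,L)\ge cm$. Hence $\Gh=G_{\max}$ w.h.p. Put $G=G_{\max}$.

\medskip\noindent{\it Part (i).}
Let $L^0\le L'<L$. An allocation attaining $\Gamma(G,L')$ has some $K_g\ge K^*(L-1)$. For this $g$,
$$V(K_g,L'-1)<L'-1\le L-2\le V(K_g,L-1).$$
Therefore $\Gamma(G,L)-\Gamma(G,L')\ge cm$, and $\Lh\ne L'$ w.h.p.

\medskip\noindent{\it Part (iii).}
Here $\Gamma(G,L)=2m^*/\pi$ for all $L\ge L^0$, and $mn^{-c}\to0$. By Theorem \ref{thm:LR}, $T_{G,L}-T_{G,L^0}=O_p(\sqrt m)=o_p(\log N)$. So the penalty selects $L^0$ w.h.p.

\medskip\noindent{\it Part (ii).}
We first reduce the problem to $k$-means for Gaussian samples. Write $E_g=E_{g,L^0}$, $E_g^+=E_{g,L^0+1}$ and $d=L^0-1$. Both spaces lie in the finite-dimensional space $U_g$ spanned by the scores of the $L^0$-component mixture at $f_g$.

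For i.i.d.\ centered vectors with identity covariance and four moments, the normalized sum is within $Cn^{-1/2}$ of the standard normal law in the Wasserstein distance $W_2$ (Bonis, 2020). On an enlarged probability space, we can therefore find independent standard normal vectors $Z_i\in U_g$, $i\in I_g$, with
$$
\E\sup_{u\in U_g,\,\|u\|\le1}|\nu_i(u)-\langle Z_i,u\rangle|\le Cn^{-1/2}.
$$
Since $m=o(n)$, errors of this size sum to $o_p(\sqrt m)$.

Take $R$ from (\ref{fine}) with $L=L^0$. Let $R'\ge R+1$ exceed the norms of all points in optimal $K$-tuples in dimension $d$, for $K\le G$. Define
$$
\psi_u(z)=\max_{l\le K}\{2\langle z,u_l\rangle-\|u_l\|^2\},\qquad
M_g(K,E)=\max_{u_l\in E,\ \|u_l\|\le R'}\ \sum_{i\in I_g}\psi_u(Z_i).
$$
Lemma \ref{lem:low}, where now $\delta_n=n^{-1/2}$, gives
\begin{equation}\label{plus}
T_{G,L^0+1}\ge\max_{(K_g)}\sum_gM_g(K_g,E_g^+)-o_p(\sqrt m).
\end{equation}
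The maximum is over the allocations in the definition of $\Gamma$.

Next consider (\ref{fine}) with $L=L^0$, and let $l\in J_g$. By (R3), compactness and the linear independence of the scores, the parameter of $f^{(l)}$ is within $Cn^{-1/2}$ of $(\pi_g^0,\phi^0)$, after one relabeling of the components. The component parameters are common to all $l$. Taylor's formula therefore gives
$$
u_{gl}=u'_{gl}+v_g+r_{gl},\qquad u'_{gl}\in E_g,\quad v_g\in U_g,\quad v_g\perp E_g,\quad\|r_{gl}\|\le Cn^{-1/2}.
$$
In particular, $\|u'_{gl}\|$ and $\|v_g\|$ are at most $R'$ for large $n$. Also,
$$|\nu_i(r_{gl})|\le Cn^{-1/2}\sup_\theta|\nu_i(\nabla^2F_\theta)|.$$
This supremum has bounded mean, because the functions $\nabla^2F_\theta$ are centered, bounded by $CH$ and $CH$-Lipschitz in $\theta$. The vector $v_g$ contributes
$$\sum_{i\in I_g}\{2\langle Z_i,v_g\rangle-\|v_g\|^2\}\le m_g^{-1}\Big\|\sum_{i\in I_g}Z_i\Big\|^2=O_p(1).$$
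Hence
\begin{equation}\label{minus}
T_{G,L^0}\le\max_{(K_g)}\sum_gM_g(K_g,E_g)+o_p(\sqrt m).
\end{equation}

Every allocation has some $K_g\ge2$, and $M_g(K,E_g^+)\ge M_g(K,E_g)$ for all $K$. Since $\log N=o(\sqrt m)$, (\ref{plus}) and (\ref{minus}) reduce part (ii) to the following claim. For each $g$ and $2\le K\le G$,
\begin{equation}\label{gap}
\lim_{\ep\downarrow0}\ \liminf_{m\to\infty}\P\big\{M_g(K,E_g^+)-M_g(K,E_g)>\ep\sqrt m\big\}=1 .
\end{equation}

For a linear hyperplane $E\subset E_g^+$, let $\mathcal O(E)$ be the set of optimal $K$-tuples in $E$. Let $\mathcal O$ be the union of these sets over all such $E$. It is compact, and $\E\psi_u(Z_i)=V(K,d)$ on it. Since $\psi_u$ is Lipschitz in $u$ with a square-integrable constant, the process
$$X_m(u)=m_g^{-1/2}\sum_{i\in I_g}\{\psi_u(Z_i)-\E\psi_u(Z_i)\}$$
converges weakly, in the uniform norm on bounded sets, to a continuous Gaussian process $X$.

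We argue as in Shapiro (1991). By the uniform law of large numbers, the maximizer in $M_g(K,E_g)$ approaches $\mathcal O(E_g)$ in probability. Asymptotic equicontinuity then gives the first of the bounds
\begin{align*}
M_g(K,E_g)&\le m_gV(K,d)+\sqrt{m_g}\max_{\mathcal O(E_g)}X_m+o_p(\sqrt m),\\
M_g(K,E_g^+)&\ge m_gV(K,d)+\sqrt{m_g}\max_{\mathcal O}X_m .
\end{align*}
The second holds by definition. Thus (\ref{gap}) follows if $\max_{\mathcal O}X>\max_{\mathcal O(E_g)}X$ almost surely.

Regard the tuples in $\mathcal O$ as unordered sets. The gradient of $\psi_u$ takes exactly the values $2u_l$, each on an open cell. So ${\rm Var}\{X(u)-X(u')\}>0$ for different sets $u$ and $u'$. A continuous Gaussian process with this property on a compact metric space has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma 2.6).

The maximizing set contains a nonzero point, because $K\ge2$. Choose $J$ hyperplanes in $E_g^+$ such that any $d+1$ of them meet only at the origin. The maximizing set lies in at most $d$ of them. By rotation invariance, it lies in each with the same probability as in $E_g$. That probability is therefore at most $d/J$. Letting $J\to\infty$ proves (\ref{gap}). \qed

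\section{Proof of Theorem \ref{thm:cons}}
{\it Part (i).}
By Theorems \ref{thm:LR} and \ref{thm:pen}, w.h.p.\ $\Gh>G^0$ and $\Lh\ge L^0$, so that $T_{\Gh,\Lh}\ge cm$. By Lemma \ref{lem:env},
$$\Lambda_i(f)\le\nu_i(u_f)\le C\sqrt n\,\zeta_i\|f-f_g\|_1\qquad(i\in I_g),$$
and $\sum_i\zeta_i^2\le Cm$ w.h.p. The Cauchy--Schwarz inequality now gives
$$c^2m^2\le Cmn\sum_i\|\widehat f_i-f_{g_i^0}\|_1^2,$$
which is the claim.

\medskip\noindent{\it Part (ii).}
Put $D(\Theta)=\sum_{i<i'}w_{ii'}{\rm I}(g_i\ne g_{i'})$, so that $0\le D\le\Delta m$. The penalized estimator maximizes $Q-\xi D$. Let $\widetilde\Theta$ be this estimator for the candidate $(G^0+1,L^0)$.

Fix $u\in E_{1,L^0}$ with $\|u\|=1$. Starting from $\Theta^0$, move each $i\in I_1$ with $\Lambda_i(f_{1,u})>\xi\Delta$ to a new group with density $f_{1,u}$. Each move increases $D$ by at most $\Delta$. By Lemma \ref{lem:low}, the objective increases by at least
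$$\sum_{i\in I_1}\{\ell_i(u)-\xi\Delta\}_+-o_p(m).$$
This is at least $cm$ w.h.p., since $\ell_i(u)$ has variance one and converges in law to $N(-1/2,1)$. Hence, w.h.p.,
\begin{equation}\label{potts}
Q(\widetilde\Theta)-Q(\Theta^0)\ge cm+\xi\{D(\widetilde\Theta)-D(\Theta^0)\}.
\end{equation}

The right side is at least $-Cm$. By the first bound of Lemma \ref{lem:up}, only $O_p(m/n)$ clusters can then have a fitted density at $L^1$ distance $\ep_0$ or more from their true one. By (\ref{sep}), any two of the remaining clusters from different true groups receive different labels. So $D(\widetilde\Theta)\ge D(\Theta^0)-O_p(m/n)$, and (\ref{potts}) gives $Q(\widetilde\Theta)-Q(\Theta^0)\ge cm/2$ w.h.p.

For every candidate with $G\le G^0$, the corresponding difference is at most $T_{G,L}/2\le o_p(m)$. The penalties in (\ref{IC}) differ by $o(m)$, so $\Gh>G^0$ w.h.p. \qed

\section*{References}
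\begingroup\small\parindent=0pt\parskip=3pt
Bock, H.~H. (1985). On some significance tests in cluster analysis. {\it J. Classification} 2, 77--108.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. {\it Econometrica} 83, 1147--1184, and supplement.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. {\it Probab. Theory Related Fields} 178, 827--860.

Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 38, 897--906.

Gassiat, E. and van Handel, R. (2014). The local geometry of finite mixtures. {\it Trans. Amer. Math. Soc.} 366, 1047--1072.

Graf, S. and Luschgy, H. (2000). {\it Foundations of Quantization for Probability Distributions}. Springer.

Gunning, R.~C. and Rossi, H. (1965). {\it Analytic Functions of Several Complex Variables}. Prentice-Hall.

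Hartigan, J.~A. (1978). Asymptotic distributions for clustering criteria. {\it Ann. Statist.} 6, 117--131.

Keribin, C. (2000). Consistent estimation of the order of mixture models. {\it Sankhy\=a A} 62, 49--66.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. {\it Ann. Statist.} 18, 191--219.

Ledoux, M. and Talagrand, M. (1991). {\it Probability in Banach Spaces}. Springer.

Liu, R., Shang, Z., Zhang, Y. and Zhou, Q. (2020). Identification and estimation in panel models with overspecified number of groups. {\it J. Econometrics} 215, 574--590.

Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408.

Shapiro, A. (1991). Asymptotic analysis of stochastic programs. {\it Ann. Oper. Res.} 30, 169--186.

Sugasawa, S. (2021). Grouped heterogeneous mixture modeling for clustered data. {\it J. Amer. Statist. Assoc.} 116, 999--1010. arXiv:1804.00888.

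van der Vaart, A.~W. and Wellner, J.~A. (1996). {\it Weak Convergence and Empirical Processes}. Springer.

Watanabe, S. (2009). {\it Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. {\it Ann. Statist.} 48, 1981--2007.
\par\endgroup

\end{document}
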